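\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\def\1{\mathbf{1}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\D{\mathbb{D}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\la{\mathsf{a}}
\def\lb{\mathsf{b}}
\def\lr{\mathsf{r}}
\def\lx{\mathsf{x}}
\def\qed{\hfill\vrule height5pt width5pt depth0pt\medskip}
\newcommand{\proof}{\noindent {\bf Proof:\ }}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\begin{document}

\title{A sharp threshold for the dual storage network in the multidimensional ruin problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual of a $d$-dimensional insurance network with reflection matrix $R=I-P^t$ is a regulated random walk $\{W_n\}$ in $\R^d_+$, started at $0$ and reflected along the columns of $R^{-1}$. Ramasubramanian asked when this storage process has a limiting distribution. We work under the hypotheses of his duality theorems, which include i.i.d.\ input, spectral radius $\rho(P)<1$ and the coordinatewise net profit condition. We show that $\{W_n\}$ is always tight, and that it converges in law from every initial state if $\rho(P)\leq 1/2$. The constant $1/2$ cannot be improved. For each $\rho_0\in(1/2,1)$ we construct a network, of large dimension and with discrete light tailed claims, such that $\rho(P)\leq\rho_0$, the process $W_n$ has no limiting distribution, and there are infinitely many mutually singular stationary distributions. The construction is arithmetic: the dynamics contracts $2$-adically on average, while a congruence modulo an odd integer records the time. For any $\rho(P)<1$, convergence does hold if the law of the increments is nonsingular or charges the open positive orthant.
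\end{abstract}

\section{Introduction}

Time reversal turns the one dimensional ruin problem into a question about a storage process; see \cite{AA}. Under the net profit condition this process has a limiting distribution, whose tail is the ruin probability. The existence of the limit needs no regularity of the claim sizes, which may for instance be lattice valued \cite{Lo}.

Ramasubramanian \cite{Ra14} applied time reversal to $d$ insurance companies bound by a risk diversifying treaty; see also \cite{Ra16}. Under the treaty, Company $l$ pays a fraction $P_{il}$ of any deficit of Company $i$, and the shareholders of Company $i$ pay the rest. The surplus is then a random walk with increments $U_n$, regulated in $\R^d_+$ with reflection matrix $R=I-P^t$. The dual \emph{storage network} is defined by $W_0=V_0=0$ and
\begin{equation}\label{dual}
\begin{gathered}
W_n=W_{n-1}-R^{-1}U_n+R^{-1}\Delta V_n,\\
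W_n\geq 0,\qquad \Delta V_n\geq 0,\qquad \langle W_n,\Delta V_n\rangle=0 .
\end{gathered}
\end{equation}
The question of when $W_n$ has a limiting distribution for $d\geq 2$ is raised in \cite{Ra14}, in a Note following Corollary 3.10 and again in Remark 3.12.

For a network with reflection matrix $R$ itself there is a complete answer. Under the natural drift condition, Kella and Whitt \cite{KW} obtained a limit from the empty state, and Kella and Ramasubramanian \cite{KR} showed that the initial state is irrelevant. No regularity is required, and the spectral radius $\rho(P)$ may be any number below $1$. These proofs rest on a monotonicity that $R^{-1}$ does not share. Ergodic theorems for more general reflection matrices, such as those in \cite{DW,AB}, assume nondegenerate noise.

We prove that for the dual network the dividing line is $\rho(P)=1/2$. Assume the hypotheses (H1)--(H6), (H8) of the duality theorems in \cite{Ra14}, recalled below. Then $\{W_n\}$ is tight, and it has a limiting distribution, independent of the initial state, whenever $\rho(P)\leq1/2$ (Theorem~\ref{Th:conv}). Our main result, Theorem~\ref{Th:main}, is that this fails for every larger bound on $\rho(P)$. Given $\rho_0\in(1/2,1)$, there is a network satisfying the same hypotheses, with all row sums of $P$ at most $\rho_0$, in which $W_n$ does not converge in law. The same network has infinitely many mutually singular stationary distributions. In terms of the treaty, a limit is guaranteed if the shareholders bear at least half of each deficit, and no smaller share gives this guarantee.

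The example has large dimension and discrete claims. Some degeneracy of the input is unavoidable: by Theorem~\ref{Th:conv}, convergence holds for all $\rho(P)<1$ if the law of $U_1$ is nonsingular, or if with positive probability all its coordinates are positive. The latter case includes Cram\'er--Lundberg type networks.

The idea of the example is as follows. Two depots, which are never reinforced at the same time, pass a number $s$ back and forth. As a result a linear function of $W_n$ records $n$ modulo an odd integer. This alone does not prevent weak convergence, for each round trip divides $s$ by a power of $2$, and the residue classes of rationals with unbounded denominators are dense. We therefore add a long tandem of depots which usually turns the round trip into a zigzag map. Half of the time the slope of this map is a high power of $2$. The denominators of $W_n$ then remain tight, and the congruence survives in weak limits. Each depot of the tandem can double the oscillation of a signal, and this factor $2$ is the source of the threshold.

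Several ingredients have precedents. Random maps of an interval that expand on average can be positive recurrent on rationals with restricted denominators. We know this mechanism from an example of Peign\'e and Woess \cite{PW}; see also \cite{GK}. In those works the maps are prescribed, whereas here they have to be produced by \eqref{dual} from i.i.d.\ input. Amplification by a well chosen order of oblique reflections goes back to the nonuniqueness examples for the Skorokhod problem \cite{Ma,BE}. The convergence theorem uses standard tools, namely the contraction argument of Harrison and Reiman \cite{HR}, in the generality noted in \cite{Wi}, and Doeblin minorization.

Section 2 contains the sample path arguments, including the construction of the network. Section 3 contains the two theorems and some examples.

\subsection{Hypotheses}

Notation: $x(i)$ is the $i$-th coordinate of $x$, $e_i$ is the $i$-th unit vector, and $\1$ is the vector of ones. Inequalities, absolute values, positive parts and suprema of vectors are taken coordinatewise; $x\gg y$ means strict inequality in every coordinate. We write $\Delta x_n=x_n-x_{n-1}$, and
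\[
M=P^t,\qquad Q=R^{-1}=I+M+M^2+\cdots,\qquad U_n=A_nc-X_n,\qquad \xi_n=-U_n .
\]
We keep the labels of \cite{Ra14}.

\begin{description}
\item[(H1)] $R=I-P^t$, where $P$ has nonnegative entries and zero diagonal, and $\rho(P)<1$.
\item[(H2)] Some column of $R^{-1}$ is $\gg0$.
\item[(H3)] The interarrival times $A_n>0$ are i.i.d.
\item[(H4)] The claim vectors $X_n\in\R^d_+$ are i.i.d.
\item[(H5)] The sequences $\{A_n\}$ and $\{X_n\}$ are independent.
\item[(H6)] Every coordinate of $X_1$ is unbounded.
\item[(H7)] No coordinate of $X_1$ has an atom in $(0,\infty)$.
\item[(H8)] The premium vector satisfies $c\gg0$; $A_1$ and $X_1$ are integrable; and $\E U_1\gg0$.
\end{description}

\begin{Remark}{\rm
(i) Theorems 3.6--3.8 of \cite{Ra14} assume (H1)--(H6), (H8), and so shall we. Hypothesis (H7) serves there to identify three notions of ruin.

(ii) We take only the model and the question from \cite{Ra14}, and use none of its formulas for the ruin probability. In fact Theorem 3.6 of that preprint is not correct as stated. For $d=1$, $c=1$, zero capital, exponential claims of mean $1$ and Poisson arrivals of rate $\lambda<1$, it gives $\lambda/(1+\lambda)$ instead of the classical value $\lambda$.}
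\end{Remark}

\section{Deterministic setup}

In this section $W_0\in\R^d_+$ and the inputs $\xi_1,\xi_2,\ldots$ are nonrandom, and (H1) is in force. We call the coordinates \emph{depots}. Step $n$ leads from time $n-1$ to time $n$. Depot $i$ is \emph{pushed} in step $n$ if $\Delta V_n(i)>0$.

\subsection{A recursion}

\begin{Lemma}\label{Lem:rec}
The system \eqref{dual} has a unique solution, and $W_n$ depends continuously on $W_{n-1}$. Moreover:

(i) $RW_n=RW_{n-1}+\xi_n+\Delta V_n$, and $W_n$ is determined by
\begin{equation}\label{rec}
W_n=(W_{n-1}+M\Delta W_n+\xi_n)^+=(MW_n+RW_{n-1}+\xi_n)^+ .
\end{equation}

(ii) $RW_n\leq(RW_{n-1}+\xi_n)^+$.

(iii) If $(Q\xi_n)(i)\geq0$, then depot $i$ is not pushed in step $n$.
\end{Lemma}
\proof Multiplied by $R$, the equation in \eqref{dual} reads $W_n-\Delta V_n=MW_n+RW_{n-1}+\xi_n$. The other conditions say that $W_n$ and $\Delta V_n$ are the positive and negative parts of the right side. Since $\rho(M)<1$, the map $w\mapsto(Mw+x)^+$ is a contraction in a weighted maximum norm. This gives existence, uniqueness, continuity and (i).

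If depot $i$ is pushed, then $(RW_n)(i)=-(MW_n)(i)\leq0$. Otherwise $(RW_n)(i)=(RW_{n-1}+\xi_n)(i)$. This proves (ii). In (iii) we have $W_n(i)\geq Q_{ii}\Delta V_n(i)$, so $\Delta V_n(i)=0$ by complementarity. \qed

As $Q$ is nonnegative, a bound $RW_n\leq b$ implies $W_n\leq Qb$.

\begin{Proposition}\label{Prop:contr}
Suppose $\rho(P)\leq1/2$ or $d\leq2$. Let $\{W_n\}$ and $\{W_n'\}$ be solutions with the same input, and let every coordinate of each vanish infinitely often. Then $W_n-W'_n\to0$.
\end{Proposition}
\proof Put $K_{il}=Q_{il}/Q_{ii}$ for $l\neq i$, and $K_{ii}=0$. We claim that $\rho(K)<1$. If $d\leq2$, then $K=M$. Let $\rho(P)\leq1/2$, and put $M$ in block triangular form according to its communicating classes. Then $Q$ and $K$ are block triangular too, and the diagonal block of $Q$ for a class $C$ is $(I-M_C)^{-1}$. If $C$ is a singleton, $K_C=0$. Otherwise $Q_{ii}>1$ for all $i\in C$, and $M_C$ has an eigenvector $y\gg0$ with eigenvalue $\rho_C\leq1/2$. Hence
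\[
(K_Cy)(i)=\Big(\frac1{(1-\rho_C)Q_{ii}}-1\Big)y(i)<y(i),\qquad i\in C,
\]
and the claim follows.

Choose $b\gg0$ and $\gamma<1$ with $Kb\leq\gamma b$. Let $\|x\|=\max_i|x(i)|/b(i)$ and $x_n=R(W_n-W'_n)$. If $W_n(i)=0$, then $(Qx_n)(i)\leq0$, so $x_n(i)\leq\gamma\|x_n\|b(i)$. If $W_n(i)>0$, then $x_n(i)\leq x_{n-1}(i)$ by Lemma~\ref{Lem:rec}(i). The same holds for $-x_n$, with $W'_n$ in place of $W_n$. Thus $\|x_n\|$ is nonincreasing. Also, once every coordinate of both solutions has vanished after time $n$, the norm is at most $\gamma\|x_n\|$. So $\|x_n\|\to0$. \qed

\subsection{A tandem that folds and amplifies}

Consider $k$ depots in tandem. Their matrices $R_0$ and $Q_0=R_0^{-1}$ are given by $(Q_0x)(i)=x(1)+\cdots+x(i)$. A \emph{programme} is a list $g_1,\ldots,g_m\in\Z^k$. Given $s\geq0$, put $\eta_0=0$ and define $w_p,\eta_p$ for $1\leq p\leq m$ by
\begin{equation}\label{prog}
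w_p=Q_0(g_p-se_1+\eta_p)\geq0,\qquad \Delta\eta_p\geq0,\qquad\langle w_p,\Delta\eta_p\rangle=0 .
\end{equation}
Let $\phi(s)$ denote the distance from $s$ to the nearest even integer. The point of the next lemma is that a gain of $2^{n_2}$ costs only about $n_2$ depots.

\begin{Lemma}\label{Lem:prog}
Let $1\leq n_1\leq n_2$ be integers. There is a programme with
\[
k\leq2n_1+n_2+\log_2(n_2+2)+4,\qquad 2\leq m\leq Cn_2^2,\qquad |g_p(i)|\leq Cn_2^32^{n_2},
\]
where $C$ is an absolute constant, such that
\begin{equation}\label{out}
\sum_{i=1}^k\eta_m(i)-s\in-2^{n_2}\phi(s)+\Z,\qquad 0\leq s\leq2^{n_1}.
\end{equation}
\end{Lemma}
\proof Let $h=\lceil\log_2(n_2+2)\rceil$, $k=2n_1+h+n_2+3$ and $H=2^{n_2+h+2}$. At each stage we write $w_p=y+a$. Here $a\in\Z^k$ does not depend on $s$, and the \emph{signal} $y$ satisfies $|y|\leq H\1$. Initially $g_0=0$, $a=0$ and $y=-s\1$. We may add integer constants to $y$ at any time, by adjusting $a$.

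\emph{Two operations.} For a depot $l$, define operations on $y$ that leave the coordinates $i<l$ unchanged and act on those with $i\geq l$ by
\[
E_l:\ y(i)\mapsto y(i)-y(l),\qquad\qquad F_l:\ y(i)\mapsto y(i)+y(l)^- ,
\]
where $x^-=(-x)^+$. Each is realized by one instruction $g_{p+1}=g_p+R_0(a'-a)$, which makes the content before pushing equal to $y+a'$. Take $a'(i)=H$ for $i\neq l$. Take $a'(l)=-H$ for $E_l$, and $a'(l)=0$ for $F_l$. Then only depot $l$ can be pushed, and the amount is $H-y(l)$ or $y(l)^-$ respectively. The new content is the new signal plus an integer vector with entries in $[0,2H]$.

\emph{Folding.} Say that depot $l$ \emph{holds} $x$ if $y(i)=x$ for all $i\geq l$. In that case the operations $E_{l+1},F_l,E_{l+2},E_{l+1},E_l$, in this order, act on the coordinates $l,l+1,l+2$ as
\begin{multline*}
(x,x,x)\to(x,0,0)\to(x^+,x^-,x^-)\to(x^+,x^-,0)\\
\to(x^+,0,-x^-)\to(0,-x^+,-|x|).
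\end{multline*}
So depot $l+2$ then holds $-|x|$. Put $s_0=s$ and $s_{i+1}=|2^{n_1-i-1}-s_i|$, so that $0\leq s_i\leq2^{n_1-i}$. Adding a constant before each fold, we make depot $2i+1$ hold $-s_i$ for $i=0,\ldots,n_1$ in turn. Since $s_{n_1-1}\equiv\pm s$ modulo $2$, we have $1-s_{n_1}=\phi(s)$. So, after adding $1$, depot $l_0=2n_1+1$ holds $\phi(s)$.

\emph{Amplifying.} From now on we use only the linear operations $E_l$, $l\geq l_0$, and we measure signals in units of $\phi(s)$. We build the list of operations one depot at a time. Suppose a list involves only depots $\leq i$. Mark some moments in it, and let $\delta_1,\ldots,\delta_n$ be the increments of $y(i)$ between consecutive marks. Insert $E_{i+1}$ at every mark. This does not affect the depots $\leq i$, and $y(i+1)$ now passes, in order, through the values
\begin{equation}\label{diff}
0,\ \delta_1,\ 0,\ \delta_2,\ \ldots,\ 0,\ \delta_n,\ 0 .
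\end{equation}
Begin with the single operation $E_{l_0}$, which gives depot $l_0$ the one increment $-1$. Marking all the values in \eqref{diff} doubles the number of increments. Hence depot $l_0+h$ has $2^h$ increments $\pm1$, half of each sign. At depot $l_0+h+1$ mark only a subsequence $0,1,0,1,\ldots,0$ of \eqref{diff}; this gives $2^h$ unit increments of alternating sign.

Next, if $\delta_1,\ldots,\delta_n$ have a common size and alternate in sign, mark only these values in \eqref{diff}. The result is $n-1$ alternating increments of twice the size. Do this $n_2$ times. As $2^h\geq n_2+2$, depot $k-1$ has an increment $-2^{n_2}$, and by \eqref{diff} depot $k$ takes the value $-2^{n_2}$. End the list at that moment. Now $w_m(k)\in-2^{n_2}\phi(s)+\Z$, which is \eqref{out}.

While folding, the signals are at most $2^{n_1}$ in size. While amplifying, the bound at most doubles from one depot to the next, starting from $1$ at $l_0$. So $|y|\leq H\1$ throughout, and $|g_{p+1}-g_p|\leq8H\1$. Finally $5\leq m\leq5n_1+(h+n_2+3)(2^h+1)$, and the stated bounds follow. \qed

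\subsection{The network}\label{Sec:net}

Fix $\rho_0\in(1/2,1)$ and an integer $\kappa$ with $(2\rho_0)^\kappa>2^9$; thus $\kappa\geq10$. Let $j$ be an even integer, always assumed large enough in terms of $\rho_0$ and $\kappa$. We write $x\lesssim y$ if $x\leq Cj^Cy$ with $C$ depending only on $\kappa$. Put
\begin{gather*}
N=2^{\kappa j},\qquad\Lambda=(\kappa+1)j,\qquad\alpha=2^{-\Lambda},\\
\omega=2^{3j}-1,\qquad q=2^j-1,\qquad\tau=\frac1{qN-\omega}.
\end{gather*}
Note that $1/\alpha-N=qN$, and that $q$ divides both $\omega$ and $1/\tau$.

Take the programme of Lemma~\ref{Lem:prog} with $n_1=3j$ and $n_2=\kappa j$. Then $k+2\leq(\kappa+7)j$ and $m\lesssim1$. Let $\Gamma=2^{3j}+2\max_{p,i}|g_p(i)|$, and define
\[
B_p=\Gamma\1-g_p\quad(1\leq p\leq m),\qquad B=\sum_{p=1}^mB_p,\qquad B_0=B-\Gamma\1 .
\]
These are nonnegative integer vectors with entries $\lesssim N$, and $B\gg0$.

The network has \emph{control depots} $o,f,z,t_0,t_1,\ldots,t_{2m-1}$, \emph{tandem depots} $1,\ldots,k$, and two more depots $u,v$. An edge $l\to i$ of weight $x$ means $P_{li}=M_{il}=x$. The edges are:
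\begin{itemize}
\item $o\to f$, $o\to z$, $o\to t_0$ and $t_{i-1}\to t_i$, of weight $1$;
\item $f\to t_i$ for odd $i$, of weight $2$;
\item $z\to l$, $t_0\to l$ and $t_{2p-1}\to l$, for tandem depots $l$, of weights $B(l)$, $B_0(l)$ and $B_p(l)$ respectively;
\item $v\to1\to2\to\cdots\to k$, each of weight $1$;
\item $k\to u$ of weight $\omega$, $v\to u$ of weight $N$, and $u\to v$ of weight $\alpha$.
\end{itemize}
A change of units will make $P$ substochastic at the end.

There are just two simple cycles, and both pass through $v$. One has length $2$ and weight $2^{-j}$; the other has length $k+2$ and weight $\alpha\omega<2^{(2-\kappa)j}$. Since
\[
2^{-j}\rho_0^{-2}+\alpha\omega\rho_0^{-k-2}\leq2^{2-j}+\big(2^9(2\rho_0)^{-\kappa}\big)^j<1,
\]
the series $\sum_n(P/\rho_0)^n$ converges. Thus $\rho(P)<\rho_0$, and (H1) holds. Every depot can be reached from $o$, so (H2) holds.

The entry $Q_{il}$ is the total weight of the walks from $l$ to $i$. In particular $Q_{vv}=(1-\alpha(N+\omega))^{-1}=\tau/\alpha$, and
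\begin{equation}\label{Qb}
\begin{gathered}
1\leq Q_{vv}\leq1+2^{2-j},\qquad Q_{vu}=\alpha Q_{vv},\\
Q_{vl}=\alpha\omega Q_{vv}\ \ (l\mbox{ tandem}),\qquad Q_{vi}\lesssim\alpha\omega N\leq2^{2j}\ \ (i\mbox{ control}).
\end{gathered}
\end{equation}
Define a vector $\ell$ by $\ell(v)=2^{3j}$, $\ell(u)=2^{5j/2}/\alpha$, and $\ell(i)=1$ for all other $i$. Let $\bar w=Q\ell$. From \eqref{Qb} and $\bar w=\ell+M\bar w$ we get successively
\begin{equation}\label{wb}
\begin{gathered}
\bar w(i)\lesssim1\ \ (i\mbox{ control}),\qquad\bar w(v)\lesssim2^{3j},\\
\bar w(l)\lesssim N\ \ (l\mbox{ tandem}),\qquad\alpha\bar w(u)\lesssim2^{5j/2}.
\end{gathered}
\end{equation}
Put $\eps=1/(mj)$, $T=\eps^{-4}$ and $\Theta(i)=\lceil(T+1)\bar w(i)\rceil+1$. Then $\Theta(i)\lesssim\bar w(i)$.

Each step carries one of four \emph{letters} $\la,\lb,\lr,\lx$, and its input is
\begin{equation}\label{input}
\xi=\xi^\circ+\tau e_v-(\tau/\alpha)e_u=\xi^\circ-(\tau/\alpha)Re_u,\qquad\xi^\circ\in\Z^d .
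\end{equation}
For the letter $\lx$, $\xi^\circ=J\1$ with an integer $J\geq0$. For the other letters $\xi^\circ$ is given by the table below. There $\zeta\in\{0,1\}$, and a star at depot $i$ stands for $-\Theta(i)$.
\[
\begin{array}{c|ccccccccc}
 & o & f & z & t_0 & t_1,t_3,\ldots & t_2,t_4,\ldots & 1,\ldots,k & u & v\\ \hline
\la & * & 1 & * & * & -1 & * & 0 & \ell(u) & *\\
\lb & * & * & 1 & 0 & 0 & 1 & 0 & \ell(u) & *\\
\lr & * & * & * & 1 & * & * & * & * & 2^{3j}-1-\zeta
\end{array}
\]
For these three letters $\xi\leq\ell$, and at a starred depot $\xi(i)\leq-(T+1)\bar w(i)\leq-T\ell(i)$. Call step $n$ \emph{tame} if its letter is not $\lx$ and $RW_{n-1}\leq T\ell$.

\begin{Lemma}\label{Lem:basic}
(i) Whatever the state, $u$ is not pushed under the letters $\la,\lb$, and $v$ is not pushed under the letters $\lr,\lx$.

(ii) A tame step leaves all its starred depots empty.
\end{Lemma}
\proof (i) We use Lemma~\ref{Lem:rec}(iii). By \eqref{input}, $(Q\xi)(v)=(Q\xi^\circ)(v)$. Under $\lx$ this is nonnegative. Under $\lr$ it is at least $2^{3j}-2-\sum_{i\neq v}Q_{vi}\Theta(i)$, and the sum is $\lesssim2^{5j/2}$ by \eqref{Qb} and \eqref{wb}. Under $\la$ or $\lb$, row $v$ of the identity $RQ=I$ gives
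\begin{align*}
\alpha(Q\xi)(u)&=(Q\xi^\circ)(v)-\xi^\circ(v)-\tau\\
&\geq2^{5j/2}-\Big[(Q_{vv}-1)\Theta(v)+\sum_{i\ {\rm control}}Q_{vi}\Theta(i)+1\Big],
\end{align*}
and the bracket is $\lesssim2^{2j}$.

(ii) Lemma~\ref{Lem:rec}(ii) gives $RW_n\leq(T+1)\ell$, so $W_n\leq(T+1)\bar w$. Hence $MW_n+RW_{n-1}\leq(T+1)\bar w$, and \eqref{rec} yields $W_n(i)=0$ at each starred depot. \qed

\subsection{The return map}

From now on a \emph{cycle} means a time interval $(n_0,n_1]$, where $n_0<n_1$ are consecutive steps with the letter $\lr$. A cycle is \emph{clean} if all its steps are tame, the letter $\la$ occurs in it at least $m$ times, and $\la$ never occurs twice in succession.

\begin{Proposition}\label{Prop:return}
Let $(n_0,n_1]$ be a clean cycle.

(i) $W_{n_1}=e_{t_0}+s'e_v$, where $s'=\xi_{n_1}(v)-\alpha W_{n_1-1}(u)\in[0,2^{3j}]$.

(ii) If moreover $W_{n_0}=e_{t_0}+se_v$ with $0\leq s\leq2^{3j}$, then
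\begin{equation}\label{ret}
s'\in2^{-j}\big(s+\omega\phi(s)\big)+\alpha\tau\Z .
\end{equation}
\end{Proposition}
\proof We use \eqref{rec} and Lemma~\ref{Lem:basic} throughout. Depot $o$ is empty on $(n_0,n_1]$, and $v$ is empty on $(n_0,n_1)$.

(i) Depot $t_0$ is emptied by the last $\la$, and stays empty until it receives one unit in step $n_1$. That step empties all depots other than $t_0$ and $v$, and does not push $v$. This gives the formula for $s'$, and hence $0\leq s'\leq\xi_{n_1}(v)\leq2^{3j}$.

(ii) Let $n_0\leq n<n_1$, and let $p$ be the number of letters $\la$ in $(n_0,n]$. We claim that the control depots are in one of two forms. If step $n$ has the letter $\la$, then
\begin{equation}\label{active}
W_n(f)=1,\qquad W_n(z)=0,\qquad W_n(t_i)=1_{\{i\ {\rm odd}\}}-1_{\{i=2p-1\}} .
\end{equation}
Otherwise, for some integer $h\geq0$,
\begin{equation}\label{rest}
W_n(f)=0,\qquad W_n(t_i)=\lfloor i/2\rfloor h+1_{\{i=2p\}},
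\end{equation}
and $W_n(z)\geq1$ if the letter is $\lb$.

At $n_0$ we have \eqref{rest} with $p=h=0$. The assertions about $f$ and $z$ are clear, and there are three transitions to check for the $t_i$.
\begin{itemize}
\item The letter $\lb$ applied to \eqref{rest} raises $t_i$ by $\lfloor i/2\rfloor$. This is \eqref{rest} with $h+1$.
\item The letter $\la$ applied to \eqref{rest} empties the even $t_i$. It gives an odd $t_i$ the content $(W_n(t_i)-W_n(t_{i-1})+2-1)^+=1-1_{\{i=2p+1\}}$. This is \eqref{active} with $p+1$.
\item Apply the letter $\lb$ to \eqref{active}, and proceed by induction on $i$. Depot $t_0$ stays empty. An odd $t_i$ has at most one unit, gains at most one from $t_{i-1}$ and loses two through $f$, so it becomes empty. An even $t_i$, $i>0$, gets the content $1-W_n(t_{i-1})=1_{\{i=2p\}}$. This is \eqref{rest} with $h=0$.
\end{itemize}
The claim follows.

For $n_0<n<n_1$, let $w$ be the vector of tandem contents, and let $\eta$ be the total pushing at these depots since time $n_0$. Lemma~\ref{Lem:rec}(i) gives $w=Q_0(G_n-se_1+\eta)$, where
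\[
G_n=W_n(z)B+(W_n(t_0)-1)B_0+\sum_{p=1}^mW_n(t_{2p-1})B_p .
\]
At the $p$-th letter $\la$, with $p\leq m$, we get $G_n=B-B_0-B_p=g_p$. At all other times $G_n\geq B-B_0=\Gamma\1\geq se_1$, so no tandem depot is pushed. Thus the tandem executes exactly the programme \eqref{prog}. As $G_n$ is an integer vector, \eqref{out} gives $W_{n_1-1}(k)\in-N\phi(s)+\Z$.

Depot $u$ is not pushed on $(n_0,n_1)$, and its inputs lie in $\tau\Z$. The quantity $(RW_n)(u)=W_n(u)-NW_n(v)-\omega W_n(k)$ equals $-Ns$ at time $n_0$. Therefore
\[
W_{n_1-1}(u)\in-N\big(s+\omega\phi(s)\big)+\tau\Z ,
\]
and \eqref{ret} follows from (i). \qed

\subsection{Heights and a congruence}

Let $\D=\Z[1/2]$ be the ring of dyadic rationals, and fix $\sigma\in\{\tau,\tau/q,\tau/q^2,\ldots\}$. Let $\mathcal S_\sigma$ be the set of $w\in\R^d_+\cap\sigma\D^d$ whose control coordinates are integers. The \emph{height} $D(w)$ of $w\in\mathcal S_\sigma$ is the least integer $D\geq0$ with $2^Dw\in\sigma\Z^d$. Put
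\[
\chi(w)=(Rw)(v)=w(v)-\alpha w(u).
\]
Parts (i) and (ii) of the next result apply to every step, tame or not.

\begin{Proposition}\label{Prop:arith}
Let $W_0\in\mathcal S_\sigma$. Then $W_n\in\mathcal S_\sigma$ for all $n$, and the following hold.

(i) $D(W_n)\leq D(W_{n-1})+\Lambda$. If $W_n(v)=0$, then $D(W_n)\leq D(W_{n-1})$.

(ii) $\chi(W_n)-\chi(W_{n-1})\in\tau+q\sigma\D$.

(iii) In the situation of Proposition~\ref{Prop:return}(ii),
\[
D(W_{n_1})\leq\begin{cases}\max\{D(W_{n_0})-2j,\Lambda\}&\mbox{if $\lfloor s\rfloor$ is even,}\\ \max\{D(W_{n_0})+j,\Lambda\}&\mbox{if $\lfloor s\rfloor$ is odd.}\end{cases}
\]
\end{Proposition}
\proof By \eqref{rec} the control coordinates remain integers. Suppose $W_{n-1}\in\mathcal S_\sigma$, and let $\mathbb L=2^{-D(W_{n-1})}\sigma\Z$. Then $\xi_n\in\mathbb L^d$ and $\Z\subset q\tau\Z\subset q\mathbb L$.

If $v$ is deleted, the graph becomes acyclic and has integer weights. So if $\Delta W_n(v)\in2^{-i}\mathbb L$ for some $i\geq0$, then \eqref{rec} shows, one depot after another, that $W_n\in2^{-i}\mathbb L^d$. When $W_n(v)=0$ we can take $i=0$. It remains to see that $i=\Lambda$ works when $W_n(v)>0$.

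In that case $\Delta W_n(v)=\alpha\Delta W_n(u)+\xi_n(v)$, which suffices if $W_n(u)=0$. Otherwise we also have $\Delta W_n(u)=N\Delta W_n(v)+\omega\Delta W_n(k)+\xi_n(u)$. Eliminating $\Delta W_n(u)$ and using \eqref{input},
\begin{equation}\label{elim}
qN\Delta W_n(v)-\omega\Delta W_n(k)=\xi_n(u)+\xi_n(v)/\alpha\in\Z .
\end{equation}
If some tandem depot is empty at time $n$, then \eqref{rec}, applied from that depot onwards, gives $\Delta W_n(k)\in\mathbb L$. Since $q$ divides $\omega$, \eqref{elim} yields $\Delta W_n(v)\in N^{-1}\mathbb L$. If no tandem depot is empty, then $\Delta W_n(k)-\Delta W_n(v)\in\Z$, and \eqref{elim} yields $\Delta W_n(v)\in\tau\Z$. This proves (i), and that $W_n\in\mathcal S_\sigma$.

For (ii) we compute modulo $q\sigma\D$, a group which contains $\D$. If $v$ is not pushed, the increment of $\chi$ is $\xi_n(v)\equiv\tau$. If $v$ is pushed, then $u$ is not, by Lemma~\ref{Lem:basic}(i). For $w\in\mathcal S_\sigma$,
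\[
\chi(w)+\alpha(Rw)(u)=(1-2^{-j})w(v)-\alpha\omega w(k)\equiv0 .
\]
So the increment of $\chi$ is congruent to $-\alpha\xi_n(u)\equiv\tau$.

Finally, $\phi(s)\in s+\Z$ if $\lfloor s\rfloor$ is even, and $\phi(s)\in-s+\Z$ if it is odd. By \eqref{ret}, $s'$ lies in $2^{2j}s+\alpha\tau\Z$ in the first case, and in $(2^{1-j}-2^{2j})s+\alpha\tau\Z$ in the second. This gives (iii). \qed

\section{Stochastic setup}

Under (H3)--(H5), $\{W_n\}$ is a Markov chain on $\R^d_+$. We allow any initial state independent of the input, and we extend the input to an i.i.d.\ sequence indexed by $\Z$.

\subsection{Tightness and convergence}

\begin{Theorem}\label{Th:conv}
Assume (H1)--(H6), (H8). Then $\{W_n\}$ is tight for every initial state. Suppose in addition that one of the following holds:

(a) $\rho(P)\leq1/2$, or $d\leq2$;

(b) $\P(U_1\gg0)>0$;

(c) the law of $U_1$ is not singular with respect to Lebesgue measure.

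\noindent Then there is a unique stationary distribution, and $W_n$ converges to it in law from every initial state. In cases (b) and (c) the convergence is in total variation.
\end{Theorem}
\proof Let $L_n=\sup_{l\leq n}\sum_{l<i\leq n}\xi_i$, an empty sum being $0$. By (H8) this is a finite stationary sequence. Lemma~\ref{Lem:rec}(ii) and induction give $RW_n\leq\max\{RW_0+\xi_1+\cdots+\xi_n,\,L_n\}$. Hence, almost surely,
\begin{equation}\label{dom}
RW_n\leq L_n\quad\mbox{and}\quad W_n\leq QL_n\qquad\mbox{for all large }n .
\end{equation}
This proves tightness. It also gives a compact set $C$ with $\liminf_n\P(W_n\in C)>1/2$ for every initial law. The chain is Feller by Lemma~\ref{Lem:rec}. So every weak limit point of the Ces\`aro averages of the laws of $W_n$ is stationary, and a stationary distribution exists.

(a) By tightness and Lemma~\ref{Lem:rec}(i), $V_n/n\to\E U_1\gg0$ in probability. As $V_n$ is nondecreasing, almost surely every depot is pushed infinitely often. Now apply Proposition~\ref{Prop:contr}, with $\{W'_n\}$ stationary.

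(b), (c) We show that for some $n_0$ and some nonzero measure $\nu$,
\begin{equation}\label{minor}
\P(W_{n_0}\in\cdot\mid W_0=w)\geq\nu,\qquad w\in C .
\end{equation}
In case (b), $\P(\xi_1\leq-\delta\1)>0$ for some $\delta>0$. By Lemma~\ref{Lem:rec}(ii), a long enough run of such inputs leads from any point of $C$ to $RW_n\leq0$, that is, to $W_n=0$.

In case (c), the law of $Q\xi_1$ dominates a nonzero measure $\mu_0$ with bounded density and compact support. The convolution power $\mu_0^{*2n}$ has a continuous density, positive on a ball of radius proportional to $n$. So for a large $n$ its translates by the points of $C$ all dominate one nonzero measure $\nu_0$. Choose $b\gg0$ so large that $2n$ steps from the support of $\mu_0$ cannot lead from $\{x\geq b\}$ out of $\R^d_+$. By (H2), (H5) and (H6), the restriction $\mu_1$ of the law of $Q\xi_1$ to $\{x\geq b\}$ is nonzero. One step from $\mu_1$ followed by $2n$ steps from $\mu_0$ involves no pushing. So \eqref{minor} holds with $\nu=\mu_1*\nu_0$.

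For two initial laws, the total variation distance at time $n$ decreases to a limit. Let $\theta$ be the supremum of these limits over all pairs. At some time both laws of a given pair put mass more than $1/2$ on $C$, and $n_0$ steps later both dominate $\nu/2$. Removing this common part gives $\theta\leq(1-\nu(\R^d)/2)\theta$. Hence $\theta=0$. \qed

\subsection{Sharpness of the threshold}

\begin{Theorem}\label{Th:main}
Let $\rho_0\in(1/2,1)$. There is a network satisfying (H1)--(H6), (H8) in which every row sum of $P$ is at most $\rho_0$, $A_n\equiv1$, the claims are discrete and have all exponential moments, and the following hold.

(i) There are an integer $q\geq3$ and disjoint countable sets $S_0,\ldots,S_{q-1}$ such that, for $W_0=0$ and each $i$, every weak limit point of the laws of $W_{qn+i}$, $n\geq0$, is concentrated on $S_i$. In particular, $W_n$ has no limiting distribution.

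(ii) The chain has infinitely many mutually singular stationary distributions.
\end{Theorem}
\proof We use the network of Subsection~\ref{Sec:net}.

\emph{Step 1: the input.} Let the letters be i.i.d., with
\[
\P(\la)=\eps^2,\qquad\P(\lr)=\eps^3,\qquad\P(\lx)=\eps^5,
\]
and with the remaining probability on $\lb$. Let the $\zeta_n$ be fair bits and the $J_n$ Poisson with mean $1$, all independent of each other and of the letters. Define $\xi_n$ by \eqref{input}. Put $A_n=1$, $c(i)=\Theta(i)+2$ and $X_n=c+\xi_n$. Since $\tau/\alpha\leq2$, we have $X_n\geq0$. Thus (H3)--(H6) hold, and $X_1$ has all exponential moments.

Let $\bar\xi_n\geq\xi_n$ be the input with $\zeta_n$ replaced by $0$, and define $\bar L_n\geq L_n$ from these inputs. Every column of the table contains a star, and each of its three letters has probability at least $\eps^3$. So with $\lambda_i=\eps^3/(2\ell(i))$,
\[
\E e^{\lambda_i\bar\xi_1(i)}\leq(1-\eps^3)e^{\eps^3/2}+e^{-1/(2\eps)}+\eps^5\,\E e^{J_1+1}<1 .
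\]
Jensen's inequality gives $\E\xi_1\ll0$, which is (H8). The maximal inequality for nonnegative supermartingales gives $\P(\bar L_0(i)>T\ell(i))\leq e^{-1/(2\eps)}$.

Call step $n\in\Z$ \emph{calm} if its letter is not $\lx$ and $\bar L_{n-1}\leq T\ell$. As $d\lesssim1$ and $1/\eps\geq j$,
\begin{equation}\label{calm}
\P(\mbox{step $0$ is not calm})\leq\eps^5+de^{-1/(2\eps)}\leq2\eps^5 .
\end{equation}
By \eqref{dom}, almost surely all sufficiently late calm steps are tame.

\emph{Step 2: most cycles are good.} Call a cycle \emph{regular} if it meets the definition of a clean cycle with ``calm'' in place of ``tame''. Call it \emph{good} if it and the preceding cycle are both regular. These properties depend only on the letters and the $J_n$.

Cycles occur with frequency $\eps^3$ per unit time. Those containing a step that is not calm have frequency at most $2\eps^5$, by \eqref{calm} and the ergodic theorem. Those containing $\la\la$ have frequency at most $\eps^4$. A cycle contains fewer than $m$ letters $\la$ only if, among the first $m$ letters from $\{\la,\lr\}$ after its start, one is $\lr$. This has probability at most $m\eps=1/j$. So irregular cycles have frequency at most $3\eps^3/j$, and
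\begin{equation}\label{good}
\P(\mbox{a cycle that is not good ends at time }0)\leq6\eps^3/j .
\end{equation}

\emph{Step 3: the heights are tight.} Fix $\sigma$ and $W_0\in\mathcal S_\sigma$. For $n\geq1$, let $\beta_n\in\{0,1\}$ be the parity of
\[
\big\lfloor2^{3j}-1-\zeta_n+\tau-\alpha W_{n-1}(u)\big\rfloor ,
\]
and put $\beta_n=\zeta_n$ for $n\leq0$. Condition on all the letters and all the $J_i$. Then $\beta_n-\zeta_n$ modulo $2$ is a function of the earlier bits $\zeta_i$. Hence the $\beta_n$ are independent fair bits, independent of the letters and the $J_i$.

Define $\psi_n$, $n\in\Z$, cycle by cycle. In a good cycle $(n_0,n_1]$, put $\psi_n=0$ for $n<n_1$, and
\[
\psi_{n_1}=-2j\ \mbox{ if }\beta_{n_0}=0,\qquad\quad\psi_{n_1}=j\ \mbox{ if }\beta_{n_0}=1 .
\]
In any other cycle, put $\psi_n=\Lambda$ if step $n$ is not calm or has the letter $\lr$, and $\psi_n=0$ otherwise. The sequence $\{\psi_n\}$ is a bounded, shift equivariant function of an i.i.d.\ sequence, so it is stationary and ergodic. By \eqref{calm} and \eqref{good},
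\[
\E\psi_0\leq-\frac j2\,\eps^3\Big(1-\frac6j\Big)+(\kappa+1)j\Big(\frac{6\eps^3}j+2\eps^5\Big)<0 .
\]
This is the last requirement on $j$, and it does not involve $\sigma$ or $W_0$.

Let $n_*$ be the end of a cycle so late that all calm steps in this cycle and after it are tame. Put $\bar D_{n_*}=D(W_{n_*})$ and $\bar D_n=\max\{\bar D_{n-1}+\psi_n,\Lambda\}$ for $n>n_*$. We claim that $D(W_n)\leq\bar D_n$ for $n\geq n_*$.

A tame step with the letter $\la$ or $\lb$ empties $v$, so it does not increase the height. Together with Proposition~\ref{Prop:arith}(i), this handles every step except the last step of a good cycle $(n_0,n_1]$. For such a cycle, apply Proposition~\ref{Prop:return}(i) to the preceding one. It shows that $W_{n_0}=e_{t_0}+se_v$, where $0\leq s\leq2^{3j}$ and $\lfloor s\rfloor$ has parity $\beta_{n_0}$. Proposition~\ref{Prop:arith}(iii) then gives
\[
D(W_{n_1})\leq\max\{\bar D_{n_0}+\psi_{n_1},\Lambda\}\leq\bar D_{n_1},
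\]
and the claim follows.

Since $\E\psi_0<0$, almost surely
\[
D(W_n)\leq\Lambda+\sup_{l\leq n}\sum_{l<i\leq n}\psi_i\qquad\mbox{for all large }n .
\]
The right side is finite and stationary. So $\{D(W_n)\}$ is tight.

\emph{Step 4: conclusion.} Only finitely many points of $\mathcal S_\sigma$ have norm and height below given bounds. By Step 3 and Theorem~\ref{Th:conv}, for each $\delta>0$ there is therefore a finite set $E$ with
\begin{equation}\label{finite}
\P(W_n\in E)\geq1-\delta\qquad\mbox{for all }n .
\end{equation}
Every subset of $E$ is closed. So if a sequence of these laws, or of their averages, is concentrated on a set $S\subset\mathcal S_\sigma$, the portmanteau theorem shows that its weak limit points are also concentrated on $S$.

For (i), take $\sigma=\tau$ and $W_0=0$, and let
\[
S_i=\{w\in\mathcal S_\tau:\chi(w)\in i\tau+q\tau\D\},\qquad0\leq i<q .
\]
These sets are disjoint because $q$ is odd. By Proposition~\ref{Prop:arith}(ii), $W_{qn+i}\in S_i$ for all $n$. This proves (i).

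For (ii), take $\sigma=\tau/q^r$ with $r\geq1$, and $W_0=\sigma e_v$. Now $\tau\in q\sigma\D$, so $\chi(W_n)\in\sigma+q\sigma\D$ for all $n$. A weak limit point $\pi_r$ of the Ces\`aro averages is stationary. By \eqref{finite} it is concentrated on $\{w:\chi(w)\in\sigma\D\setminus q\sigma\D\}$. These sets are disjoint for different $r$.

It remains to arrange the row sums. As $\rho(P)<\rho_0$, the vector $b=(I-P/\rho_0)^{-1}\1$ satisfies $b\gg0$ and $Pb\leq\rho_0b$. Replace $P_{il}$ by $P_{il}\,b(l)/b(i)$, and multiply the $i$-th coordinates of $c$ and $X_n$ by $b(i)$. By \eqref{rec} this just multiplies $W_n(i)$ by $b(i)$. The hypotheses and the conclusions are preserved, and every row sum is now at most $\rho_0$. \qed

\begin{Remark}{\rm
The claims in Theorem~\ref{Th:main} have atoms, so (H7) fails. We do not know whether adding (H7), which still allows a singular joint law, forces convergence for all $\rho(P)<1$. Nor do we know the least dimension of a counterexample; by Theorem~\ref{Th:conv} it is at least $3$.}
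\end{Remark}

\subsection{Examples}

In the following examples (H1)--(H6), (H8) are assumed.

\begin{Example} Renewal risk type networks: {\rm If $A_1$ is unbounded, then $\P(U_1\gg0)>0$ by (H5). So $W_n$ converges in total variation for every treaty. This covers the Cram\'er--Lundberg type network of \cite{Ra14}, although its claim vectors lie on the coordinate axes.}
\end{Example}

\begin{Example} Periodic settlement: {\rm Let $A_n\equiv1$, so that accounts are settled at fixed dates. If the shareholders of each company bear at least half of its deficit, the row sums of $P$ are at most $1/2$. Then $W_n$ has a limiting distribution for every admissible claim law, and the same is true of any feedforward treaty, for which $\rho(P)=0$. By Theorem~\ref{Th:main}, there may be no limiting distribution when the shareholders are required to bear only $49$ per cent.}
\end{Example}

\end{document}
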